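# Ego-Splitting on Arbitrary Graphs: from Clustered Ego-Nets to Overlapping Expanders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ego-splitting finds overlapping communities by partitioning every ego-net, replacing each node by one persona per part, and partitioning the resulting persona graph. The method presumes that if the ego-nets have good clusters, then so does the persona graph. We prove this for every graph, and we find the exact amount of local expansion it requires.

Fix $0<\lambda<1/2$. Suppose that editing an $\varepsilon$ fraction of all ego-net edges turns each ego-net into a disjoint union of graphs with second eigenvalue at most $\lambda$. Then editing an $O(\varepsilon)$ fraction of the triangle-weighted persona graph turns it into a disjoint union of graphs with second eigenvalue at most $\lambda/(1-\lambda)$. The constant depends only on $\lambda$, and the clusters can be found in polynomial time. The threshold $1/2$, the eigenvalue and the linear rate are all optimal.

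This is a stable form of the trickling-down theorem, as asked for by Dinur and Meshulam, and we prove it in every dimension. We deduce a removal lemma: a complex whose links are close on average to unions of sufficiently strong expanders becomes, after splitting and $O(\varepsilon)$ deletions, an exact disjoint union of high-dimensional expanders.

## KEYWORDS

Overlapping clustering; ego-nets; expander decomposition; high-dimensional expanders.

## 1 INTRODUCTION

Communities in a social network overlap, so the network as a whole seldom has a good partition. The graph induced on the neighbors of one node, its *ego-net*, often does [9]. Epasto, Lattanzi and Paes Leme [8] turned this observation into the *ego-splitting* framework. A local phase partitions each ego-net and replaces its center by one *persona* per part. A global phase partitions the graph of personas. A node then belongs to all the clusters of its personas.

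The framework rests on an implication: good partitions of the ego-nets should yield a persona graph that has a good partition. The analysis in [8] concerns a random model with planted communities, where global structure is assumed from the start. It leaves open whether clustered ego-nets are evidence of any global structure.

Two examples show what can go wrong. In the triangular lattice every ego-net is a hexagon, which has second eigenvalue $1/2$, and yet the lattice has no communities. So the local clusters must expand well enough. Next, glue two large cliques along an edge. All ego-nets are connected and only two expand poorly, but the graph has a very sparse cut. So even rare local errors destroy the global spectral gap. The most one can hope for is that local errors can be repaired by proportionally few global edits.

**Our Contribution.** We prove that such a repair exists whenever the local clusters have second eigenvalue below $1/2$. None of our constants depends on the size of the graph, its degrees, the number or sizes of the clusters, or the number of clusters per node.

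- *Local to global (Theorems 5.1 and 5.2).* The distance of the persona graph from a union of expanders is at most a constant times the sum of the corresponding distances of the ego-nets. One polynomial-time partitioning algorithm, used in both phases, attains the bound. The result extends from triangles to cliques of any fixed size.
- *Removal (Theorem 6.1).* If the local expansion is strong, then deleting proportionally few cliques makes the structure exact at *every* node. Connected components then suffice in both phases.
- *Reconstruction (Theorem 6.3).* Ego-splitting recovers edge-disjoint communities that expand locally and globally, with $O(\varepsilon)$ error, after an adversary alters an $\varepsilon$ fraction of the triangles.

The proof starts by summing spectral inequalities over the ego-nets. This gives an inequality for the persona graph with an error term of small total mass. We turn that error into a single measure which pays for the boundary of every set that cannot be cheaply improved. Disjoint sets draw on disjoint parts of the measure, so no loss accumulates with the number of clusters.

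## 2 RELATED WORK

Guarantees for overlapping clustering usually start from global communities. These may be defined by density conditions [3, 4] or planted at random [8, 12]. Gupta, Roughgarden and Seshadhri [13] need no such assumption and extract disjoint dense clusters from triangle-dense graphs. Basu and Seshadhri [5] extract overlapping dense subgraphs. Our clusters need not be dense: they may have bounded degree and unbounded size. We weight edges by their triangles, as Benson, Gleich and Leskovec [6] do.

Every graph splits into parts of conductance $\Omega(\varepsilon/\log n)$ after losing an $\varepsilon$ fraction of its edges [14, 21]. Our parts have constant conductance. Oveis Gharan and Trevisan [19] partition into $k$ expanders under a global eigenvalue gap, with bounds that depend on $k$.

When there are no errors, our main theorem is Oppenheim's trickling-down theorem [18], which builds on Garland [11] and Żuk [23]. Dinur and Meshulam [7] observed that it fails when even a few links are bad, and asked what can be said when 99.9% of the links expand.

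The closest result is due to Alekseev and Drigalla [1, Theorems A and D], who build on Kun's work on property (T) [16]. They consider sequences of bounded-degree graphs in which all links are connected and a $1-o(1)$ fraction have spectral gap at least a constant above $1/2$. They show that $o(n)$ edits produce a disjoint union of expanders. That statement gives no rate and does not identify the resulting gap. We allow arbitrary degrees, overlapping clusters and errors in every ego-net. We obtain the optimal rate and gap, an algorithm, all dimensions, and the removal lemma.

We borrow several ideas. Smoothing a set by a random walk and then thresholding it is central to [16]. The inequality $L^2\succeq\kappa L$ is Ozawa's certificate of a spectral gap [20]. Our two minimum-cut routines are versions of cut improvement [2] and trimming [21]. The hierarchy of thresholds in the removal lemma follows the method of fat faces [10, 15].

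## 3 EXPANDER CLUSTERING PROBLEM

A *weighted graph* is a symmetric function $w:U\times U\to[0,\infty)$ on a finite set, with loops allowed. Write $w(S,S')=\sum_{x\in S,\,y\in S'}w(x,y)$. The degree of $x$ is $d(x)=w(\{x\},U)$. Put $\operatorname{vol}S=w(S,U)$ and $\partial S=w(S,U\setminus S)$. The norm $\|w\|=\sum_{x,y}|w(x,y)|$ sums over ordered pairs.

For $f:U\to\mathbb R$ and a nonnegative vector $a$, let
$$\mathcal E_w(f)=\tfrac12\sum_{x,y}w(x,y)(f(x)-f(y))^2,\qquad \operatorname{var}_a(f)=\min_{m\in\mathbb R}\sum_y a(y)(f(y)-m)^2 .$$
We call $w$ a *$\lambda$-expander* if
$$\mathcal E_w(f)\ge(1-\lambda)\operatorname{var}_d(f)\quad\text{for all }f.\tag{1}$$
Equivalently, the random walk on the non-isolated nodes has second largest eigenvalue at most $\lambda$. The zero graph and one-node graphs qualify. For $\lambda<1$, taking $f=1_S$ gives
$$\partial S\ge\tfrac{1-\lambda}{2}\min\{\operatorname{vol}S,\operatorname{vol}(U\setminus S)\}.\tag{2}$$

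### 3.1 Evaluating a partition

Let $\mathcal P$ be a partition of $U$. Define $\operatorname{cost}_\lambda(w,\mathcal P)$ as the minimum of $\|w-w^*\|$ over weighted graphs $w^*$ that have no weight between parts and induce a $\lambda$-expander on each part. Define
$$\operatorname{dist}_\lambda(w)=\min_{\mathcal P}\operatorname{cost}_\lambda(w,\mathcal P).$$
This is the objective of cluster editing, with expanders in place of cliques.

The cut weight $\operatorname{cut}(w,\mathcal P)=\sum_{A\in\mathcal P}\partial A$ is at most the cost. A part $A$ has *conductance at least $\phi$* if $w(X,A\setminus X)\ge\phi\operatorname{vol}X$ for all $X\subseteq A$ with $\operatorname{vol}X\le\frac12\operatorname{vol}A$.

## 4 ITERATED EGO-SPLITTING

### 4.1 Notation for Cliques and Ego-Nets

Fix $r\ge3$. The input is a family $\Omega$ of $r$-element sets, called *cliques*, with positive weights $t$. Other $r$-sets have weight zero. The basic case is $r=3$, with $\Omega$ the triangles of a graph and $t=1$.

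A *face* is a subset of an input clique. We write $\tau+v$ for $\tau\cup\{v\}$. A face $\tau$ of size $r-2$ has an *ego-net*, or link, defined by $H_\tau(v,v')=t(\tau+v+v')$ for distinct $v,v'\notin\tau$. In the basic case $H_u$ is the usual ego-net of $u$, up to isolated nodes.

### 4.2 The Framework

A *persona* of a face $\tau$ is a family of cliques containing $\tau$, labeled by $\tau$. Its *size* is $|\tau|$, and its weight $t(x)$ is the total weight of its cliques. Each face of size $r$ or $r-1$ has one persona, consisting of all cliques that contain it.

For $j=r-2,\dots,0$, round $j$ does the following for all faces $\tau$ of size $j$ simultaneously.

- *Step 1:* Build a graph $G_\tau$ on the personas of the faces $\tau+v$. For every remaining clique $F\supseteq\tau$ and every ordered pair of distinct $v,v'\in F\setminus\tau$, add $t(F)$ to the pair of personas of $\tau+v$ and $\tau+v'$ that contain $F$.
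- *Step 2:* Choose a partition $\mathcal P_\tau$ of $G_\tau$.
- *Step 3:* Delete, from $\Omega$ and from all personas, every clique that contributes to an edge between two parts.
- *Step 4:* For each part, declare the union of its nodes to be a persona $x$ of $\tau$. Let $G_x$ denote the graph of Step 1 on this part, built from the cliques that remain.

After round $j$, the personas of any face $\tau$ of size at least $j$ partition the remaining cliques containing $\tau$. If $\tau\subseteq\sigma$, each persona of $\sigma$ lies inside a persona of $\tau$. Personas emptied by deletions are kept as isolated nodes.

In the first round $G_\tau=H_\tau$. For $r=3$, the two rounds are the local and global phases of [8]. The graph $G'=G_\emptyset$ is the persona graph, with each edge weighted by the triangles of the persona graph that contain it. Its parts, mapped back to the original nodes, are the overlapping clusters.

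### 4.3 The Partitioning Algorithm

We now define an algorithm $\mathrm{Part}_\lambda$ for Step 2. Given $0<\lambda<1$, put
$$\kappa=1-\lambda,\qquad T=5/\kappa^2,\qquad\gamma=1/(12T),\qquad g=\gamma^2/256 .$$
Isolated nodes become singleton parts and are ignored. Call a nonempty set $S$ *sparse* if $\partial S\le\frac\gamma2\operatorname{vol}S$.

The algorithm maintains a family $\mathcal F$ of sets, initially empty. It uses three routines, of which the first two are minimum-cut computations.

- $\mathrm{Improve}(S)$ finds a set $A$ minimizing $\partial A+\gamma\operatorname{vol}(A\triangle S)$, and returns $A\setminus\bigcup\mathcal F$.
- The *core* $A^\circ$ of $A$ is a subset minimizing $\partial A^\circ+\frac\gamma4\operatorname{vol}(A\setminus A^\circ)$.
- The *sweep* examines the graph induced on $A^\circ$, with loops added to preserve degrees. It either certifies that this graph is a $(1-g)$-expander, or finds a nonempty $X\subset A^\circ$ with $\operatorname{vol}X\le\frac12\operatorname{vol}A^\circ$ and $w(X,A^\circ\setminus X)\le\frac\gamma8\operatorname{vol}X$. This is the polynomial-time form of Cheeger's inequality [22].

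The algorithm applies the following rules until neither applies.

- *Rule 1:* If $R=U\setminus\bigcup\mathcal F$ is sparse, add $\mathrm{Improve}(R)$ to $\mathcal F$.
- *Rule 2:* If the sweep finds a set $X$ in the core of some $A\in\mathcal F$, remove $A$ from $\mathcal F$ and then add $\mathrm{Improve}(X)$.

It outputs the nonempty cores, with all other nodes as singletons.

**Theorem 4.1.** *$\mathrm{Part}_\lambda$ runs in polynomial time. Its output $\mathcal P$ has parts of conductance at least $g/2$, and*
$$\operatorname{cost}_\lambda(w,\mathcal P)\le O(\lambda^{-1}\kappa^{-9})\operatorname{dist}_\lambda(w).$$

This follows from Lemma 5.8 and Corollary 5.10 below.

## 5 PROVABLE LOCAL-TO-GLOBAL GUARANTEES

We state the main result first for triangles.

**Theorem 5.1.** *Let $r=3$, $0<\lambda<1/2$ and $\lambda'=\lambda/(1-\lambda)$. There is a constant $C$, polynomial in $1/\lambda$ and $1/(1-2\lambda)$, such that the following hold for every input.*

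*(a) For any partitions $\mathcal P_u$ chosen in the local phase,*
$$\operatorname{dist}_{\lambda'}(G')\le C\sum_u\operatorname{cost}_\lambda(H_u,\mathcal P_u).$$

*(b) If the two phases use $\mathrm{Part}_\lambda$ and $\mathrm{Part}_{\lambda'}$, the output $\mathcal P$ satisfies*
$$\operatorname{cost}_{\lambda'}(G',\mathcal P)\le C\sum_u\operatorname{dist}_\lambda(H_u).$$
*The same bound holds for the weight of the triangles that lie in no cluster. Every cluster has conductance at least $1/C$ in $G'$.*

For general $r$, let $0<\lambda<1/(r-1)$ and put
$$\lambda_j=\frac{\lambda}{1-(r-2-j)\lambda},\qquad \varepsilon_j=\sum_{|\tau|=j}\operatorname{cost}_{\lambda_j}(G_\tau,\mathcal P_\tau).$$
Note that $\lambda_{r-2}=\lambda$, that $\lambda_{j-1}=\lambda_j/(1-\lambda_j)$, and that $\lambda_0<1$.

**Theorem 5.2.** *There is a constant $C=C(r,\lambda)$ with the following property. Use any partitions in the first round, and $\mathrm{Part}_{\lambda_j}$ in each later round $j$. Then every $\varepsilon_j$, and the total weight of deleted cliques, is at most $C\varepsilon_{r-2}$. If the first round uses $\mathrm{Part}_\lambda$, then $\varepsilon_{r-2}\le C\sum_\tau\operatorname{dist}_\lambda(H_\tau)$.*

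*Example 5.3.* Let $r=3$ and $\lambda<1/2$. Suppose the links that are not $\lambda$-expanders carry an $\varepsilon$ fraction of the total link weight. Use one-part local partitions, so that no node is split. By (a), the graph of the complex is within an $O(\varepsilon)$ fraction of its weight of a disjoint union of $\lambda'$-expanders. This answers the question of [7].

The next two examples show optimality. In the error-free setting, the first is classical and the tightness of $\lambda'$ is known [17].

*Example 5.4.* In a large triangulated torus, all ego-nets are hexagons, so $\operatorname{dist}_{1/2}(H_u)=0$. But for every fixed $\lambda''\in(0,1)$, the unsplit graph has
$$\operatorname{dist}_{\lambda''}(G')\ge\big((1-\lambda'')^2/32-o(1)\big)\|G'\|.$$
So no such theorem holds at $\lambda=1/2$. Adding a much larger disjoint clique shows that the linear rate in (a) cannot be improved.

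*Example 5.5.* Take the octahedron on $\{1,2,3\}\times\{+,-\}$. Give a triangle weight $1+3\lambda'$ if its signs agree, and $1-\lambda'$ otherwise. Every ego-net is a $\lambda$-expander, but the unsplit graph has $\operatorname{dist}_{\lambda''}(G')>0$ whenever $0<\lambda''<\lambda'$.

We verify both examples at the end of the section.

### 5.1 Proof of Main Theorem

Given $w$, let $P(x,y)=w(x,y)/d(x)$ and $L=I-P$, on the non-isolated nodes. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product of functions are weighted by $d$. Thus $L$ is self-adjoint and $\mathcal E_w(f)=\langle f,Lf\rangle$. For $s\ge0$, the matrix $e^{-sL}$ is stochastic and contracts $\|\cdot\|_1$. Define
$$\mathcal V_w(f)=\sum_x\operatorname{var}_{w(x,\cdot)}(f)=\|f\|_2^2-\|Pf\|_2^2=2\mathcal E_w(f)-\|Lf\|_2^2 .$$

A *potential* is a nonnegative vector $\nu$ on the nodes. We write $\nu(f)=\sum_x\nu(x)f(x)$, and call $|\nu|=\nu(1)$ its *mass*. For $0<\lambda<1$, the *defect* $\operatorname{def}_\lambda(w)$ is the least mass of a potential satisfying
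$$\mathcal V_w(f)\le(1+\lambda)\mathcal E_w(f)+\nu(f^2)\quad\text{for all }f.\tag{3}$$
With $\kappa=1-\lambda$, this is the same as
$$\kappa\,\mathcal E_w(f)-\|Lf\|_2^2\le\nu(f^2).\tag{4}$$
The defect is zero exactly when $L$ has no eigenvalue in $(0,\kappa)$, that is, when every component is a $\lambda$-expander.

We will show that defect and distance agree up to a constant factor. One direction is a perturbation bound.

**Lemma 5.6.** *Let $w,w'$ be weighted graphs on the same nodes, with $\|w-w'\|=\eta$.*

*(a) $\operatorname{def}_\lambda(w)\le\operatorname{def}_\lambda(w')+8\eta$. In particular, $\operatorname{def}_\lambda(w)\le8\operatorname{dist}_\lambda(w)$.*

*(b) If $w'$ is a $\lambda$-expander, some potential of mass at most $6\eta$ satisfies $(1-\lambda)\operatorname{var}_d(f)\le\mathcal E_w(f)+\nu(f^2)$ for all $f$.*

*Proof.* Let $a,b$ be nonnegative vectors, and let $m$ be the $b$-weighted mean of $f$, with $m=0$ if $b=0$. Then
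$$\operatorname{var}_a(f)\le\operatorname{var}_b(f)+\sum_y|a(y)-b(y)|\,(2f(y)^2+2m^2).$$
Since $m^2$ is at most the $b$-weighted mean of $f^2$, the last sum is at most $\nu(f^2)$ for a fixed potential of mass at most $4\sum_y|a(y)-b(y)|$. Similarly,
$$|\mathcal E_w(f)-\mathcal E_{w'}(f)|\le\sum_{x,y}|w-w'|(x,y)\,(f(x)^2+f(y)^2),$$
which is given by a potential of mass $2\eta$.

For (a), apply the first bound to each row of $w$ and $w'$, and the second to the energy in (3). The added mass is at most $4\eta+2(1+\lambda)\eta$. For (b), apply the first bound to the two degree vectors, then (1) for $w'$, then the second bound. □

Call $S$ *stable* if $\partial B\ge\partial S-\gamma\operatorname{vol}(B\triangle S)$ for every set $B$. The next lemma is the key step.

**Lemma 5.7.** *There is a nonnegative measure $\beta$ on the nodes, of total mass at most $\operatorname{def}_\lambda(w)/\kappa$, such that every stable set satisfies $\partial S\le504\,T\beta(S)$.*

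*Proof.* Let $\nu$ attain the defect, and define
$$\beta(S)=2\int_0^Te^{-2\kappa(T-s)}\,\nu(e^{-sL}1_S)\,ds .$$
This is nonnegative and additive in $S$, with total mass at most $|\nu|/\kappa$.

Let $f_s=e^{-sL}1_S$. Its values lie in $[0,1]$, so (4) gives
$$\tfrac{d}{ds}\mathcal E_w(f_s)=-2\|Lf_s\|_2^2\le-2\kappa\,\mathcal E_w(f_s)+2\nu(f_s).$$
Integrating,
$$\mathcal E_w(f_T)\le e^{-2\kappa T}\partial S+\beta(S).\tag{5}$$

Since $\|L1_S\|_1=2\partial S$, we have $\|f_T-1_S\|_1\le2T\partial S$. Hence the set $M=\{x:|f_T(x)-1_S(x)|\ge1/3\}$ has volume at most $6T\partial S$.

Choose $\theta$ uniformly in $(1/3,2/3)$, and let $S_\theta=\{x:f_T(x)>\theta\}$. Then $S_\theta\triangle S\subseteq M$. So any edge cut by $S_\theta$ is either cut by $S$ or meets $M$. Such edges have total weight at most $7T\partial S$, and the edge $xy$ is cut with probability at most $3|f_T(x)-f_T(y)|$. By Cauchy–Schwarz,
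$$\mathbb E\,\partial S_\theta\le3\sqrt{7T\,\partial S\;\mathcal E_w(f_T)} .$$

If $S$ is stable, then $\partial S_\theta\ge\partial S-\gamma\operatorname{vol}M\ge\partial S/2$ for every $\theta$. It follows that $\partial S\le252\,T\,\mathcal E_w(f_T)$. Our choice of $T$ gives $252\,Te^{-2\kappa T}=1260\kappa^{-2}e^{-10/\kappa}\le1/2$. Substituting (5) completes the proof. □

**Lemma 5.8.** *$\mathrm{Part}_\lambda$ runs in polynomial time. Each output part, with loops added to preserve degrees, is a $(1-g)$-expander. Moreover,*
$$\operatorname{cut}(w,\mathcal P)\le O(\kappa^{-5})\operatorname{def}_\lambda(w).$$

*Proof.* First, the set $X$ in Rule 2 is sparse. Comparing $A^\circ$ with $A^\circ\setminus X$ in the definition of the core gives
$$w(X,U\setminus A^\circ)\le w(X,A^\circ\setminus X)+\tfrac\gamma4\operatorname{vol}X .$$
Therefore $\partial X\le2w(X,A^\circ\setminus X)+\frac\gamma4\operatorname{vol}X\le\frac\gamma2\operatorname{vol}X$.

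Next we show by induction that the members of $\mathcal F$ are nonempty, disjoint and stable. Each call $\mathrm{Improve}(S)$ receives a sparse set disjoint from the current members. Let $\Phi(A)=\partial A+\gamma\operatorname{vol}(A\triangle S)$, and let $B\in\mathcal F$. Every cut function satisfies $\partial(A\setminus B)+\partial(B\setminus A)\le\partial A+\partial B$. With the stability of $B$, this gives
$$\partial(A\setminus B)\le\partial A+\gamma\operatorname{vol}(A\cap B).$$
Since $B\cap S=\emptyset$, removing $B$ from $A$ lowers $\operatorname{vol}(A\triangle S)$ by exactly $\operatorname{vol}(A\cap B)$. Thus $\Phi(A\setminus B)\le\Phi(A)$, and the returned set $A'$ still minimizes $\Phi$ over all sets.

By the triangle inequality for symmetric differences, $A'$ is stable. Also, $\Phi(A')\le\Phi(S)$ gives $\operatorname{vol}(A'\triangle S)\le\frac12\operatorname{vol}S$, so $A'$ is nonempty. This completes the induction.

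Rule 1 increases $|\mathcal F|$, so it applies at most $|U|$ times. Rule 2 replaces a member by one of at most $3/4$ its volume. The number of steps is therefore polynomial in the input length. At termination the sweep has certified every nonempty core, and singletons need no certificate.

Finally, let $b=\sum_{A\in\mathcal F}\partial A$ at termination. Rule 1 does not apply, so $\operatorname{vol}R\le2\partial R/\gamma\le2b/\gamma$. The definition of the core gives $\partial A^\circ+\operatorname{vol}(A\setminus A^\circ)\le4\partial A/\gamma$. Hence $\operatorname{cut}(w,\mathcal P)\le6b/\gamma$. The members of $\mathcal F$ are disjoint and stable, so Lemma 5.7 gives $b\le504\,T\operatorname{def}_\lambda(w)/\kappa$. □

So far the parts have only the small gap $g$. We now restore the full gap $\kappa$.

**Lemma 5.9.** *The output of $\mathrm{Part}_\lambda$ satisfies*
$$\operatorname{cost}_\lambda(w,\mathcal P)\le O\Big(\frac1{\lambda g}\Big)\big(\operatorname{def}_\lambda(w)+\operatorname{cut}(w,\mathcal P)\big).$$

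*Proof.* Obtain $w_0$ by replacing the edges between parts with loops, preserving degrees. Then $\|w-w_0\|=2\operatorname{cut}(w,\mathcal P)$. By Lemma 5.6, inequality (4) holds for $w_0$ with a potential $\nu_0$ of mass at most $\operatorname{def}_\lambda(w)+16\operatorname{cut}(w,\mathcal P)$. Let $L_0$ be the Laplacian of $w_0$.

Put
$$s=\frac{\ln(\kappa/g)}{\kappa-g},\qquad h(z)=\frac z\kappa\,e^{s(\kappa-z)} .$$
The function $\ln h$ is concave and vanishes at $g$ and $\kappa$. So $h\ge1$ on $[g,\kappa]$ and $h\le1$ on $[\kappa,\infty)$. In both ranges,
$$\kappa-z\le h(z)(\kappa-z).\tag{6}$$
Also $sg\le1$, so $e^{s\kappa}/\kappa=e^{sg}/g\le3/g$.

Let $f$ have $d$-weighted mean zero on every part. Then $f$ is a combination of eigenvectors of $L_0$ with eigenvalues at least $g$. Put $Q=e^{-sL_0/2}$. Applying (6), then (4), then Jensen's inequality,
$$\kappa\|f\|_2^2-\mathcal E_{w_0}(f)\le\frac{e^{s\kappa}}{\kappa}\Big(\kappa\,\mathcal E_{w_0}(Qf)-\|L_0Qf\|_2^2\Big)\le\frac3g\,\nu_0\big(Q(f^2)\big).$$
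The right side equals $\lambda\mu(f^2)$ for a fixed potential $\mu$ of mass $3|\nu_0|/(\lambda g)$.

For $x,y$ in the same part $A$, define additional weights
$$a(x,y)=\frac{\mu(x)d(y)+d(x)\mu(y)}{\operatorname{vol}A}.$$
Then $\|a\|=2|\mu|$, and the degrees of $a$ satisfy $d_a\ge\mu$. For $f$ as above, $\sum_{x,y}a(x,y)f(x)f(y)=0$, so $\mathcal E_a(f)=d_a(f^2)$. Consequently
$$\mathcal E_{w_0+a}(f)\ge\kappa\|f\|_2^2-\lambda\mu(f^2)+d_a(f^2)\ge\kappa\sum_x(d+d_a)(x)f(x)^2 .$$
Both sides of (1) are unchanged by adding a constant to $f$. Hence $w_0+a$ induces a $\lambda$-expander on every part. Its distance from $w$ is at most $2\operatorname{cut}(w,\mathcal P)+2|\mu|$. □

Lemmas 5.6, 5.8 and 5.9 combine as follows.

**Corollary 5.10.** *For every weighted graph, the output $\mathcal P$ of $\mathrm{Part}_\lambda$ satisfies*
$$\tfrac18\operatorname{def}_\lambda(w)\le\operatorname{dist}_\lambda(w)\le\operatorname{cost}_\lambda(w,\mathcal P)\le O(\lambda^{-1}\kappa^{-9})\operatorname{def}_\lambda(w).$$

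It remains to bound the defect by local information, using Garland's averaging argument. For a persona $x$ of size $j\le r-2$, let $\eta_x$ be the distance from $G_x$ to the nearest $\lambda_j$-expander on the same nodes.

**Lemma 5.11.** *Let $1\le j\le r-2$, and let $\rho$ be a face of size $j-1$. Immediately after round $j$,*
$$\operatorname{def}_{\lambda_{j-1}}(G_\rho)\le\frac6{1-\lambda_j}\sum_x\eta_x,$$
*where the sum is over the nodes of $G_\rho$.*

*Proof.* Let $f$ be a function on the nodes of $G_\rho$. For a remaining clique $F\supseteq\rho$ and $v\in F\setminus\rho$, let $F_v$ be the persona of $\rho+v$ containing $F$.

Let $x$ be a persona of $\rho+u$. A nonempty node $y$ of $G_x$ is a persona of some face $\rho+u+v$, and lies in a unique persona $x'$ of $\rho+v$. Set $f_x(y)=f(x')$. Set $f_x=0$ on empty personas.

Write $d_x$ for the degrees of $G_x$, and put $\ell=r-j-1\ge1$. Summing over ordered triples of distinct elements of $F\setminus\rho$,
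$$\sum_x\mathcal E_{G_x}(f_x)=\tfrac12\sum_{F\supseteq\rho}t(F)\sum_{u,v,v'}\big(f(F_v)-f(F_{v'})\big)^2=\ell\,\mathcal E_{G_\rho}(f).$$
Next, $d_x(y)=\ell\,t(y)$. For $x'\ne x$, the nodes of $G_x$ mapped to $x'$ have total $t$-weight $G_\rho(x,x')$. Hence
$$\sum_x\operatorname{var}_{d_x}(f_x)=\ell\,\mathcal V_{G_\rho}(f).$$

Apply Lemma 5.6(b) to each $G_x$, sum, and divide by $\ell$. The maps $y\mapsto x'$ do not depend on $f$, so the local potentials combine into one potential $\nu$ on $G_\rho$ of mass at most $6\sum_x\eta_x$. We obtain
$$(1-\lambda_j)\mathcal V_{G_\rho}(f)\le\mathcal E_{G_\rho}(f)+\nu(f^2).$$
Since $1/(1-\lambda_j)=1+\lambda_{j-1}$, dividing by $1-\lambda_j$ gives (3). □

*Proof of Theorems 5.1 and 5.2.* The cliques deleted in round $j$ weigh at most the total cut weight, and so at most $\varepsilon_j$. Deleting a clique $F$ changes the graphs of all faces by at most $r^22^rt(F)$ in total. Thus, after round $j$, the personas of size $j$ satisfy
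$$\sum_x\eta_x\le(1+r^22^r)\,\varepsilon_j .$$
Each of them is a node of $j$ graphs $G_\rho$. Lemma 5.11 and Corollary 5.10 now give $\varepsilon_{j-1}\le C(r,\lambda)\,\varepsilon_j$. Induction proves the first assertion of Theorem 5.2. The second is Theorem 4.1.

Theorem 5.1 is the case $r=3$. Its conductance bound follows from Lemma 5.8 and (2). The constant is polynomial because $1-\lambda'\ge1-2\lambda$. □

**Remarks about the examples.** On the $N\times N$ torus, $L$ has eigenvalues $1-\frac13(\cos a+\cos b+\cos(a+b))$ for $a,b\in\frac{2\pi}N\mathbb Z$. Let $\kappa=1-\lambda''$, and choose an eigenvalue $z=\kappa/2+o(1)$. Add (4) for the corresponding sine and cosine waves, whose squares sum to one. This gives $|\nu|\ge z(\kappa-z)\|G'\|$, and Lemma 5.6(a) yields Example 5.4.

In Example 5.5, each ego-net is a weighted 4-cycle with walk eigenvalues $\pm1$ and $\pm\lambda'/(1+\lambda')=\pm\lambda$. The sign is an eigenfunction of the walk on $G'$ with eigenvalue $\lambda'$. So the defect is positive for every $\lambda''<\lambda'$.

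## 6 APPLICATIONS

### 6.1 A removal lemma

Theorem 5.2 edits each graph separately, and these edits need not come from one family of cliques. We now show that deleting cliques repairs all ego-nets at once. The difficulty is that a deletion made for one ego-net damages others, which may then need further deletions.

**Theorem 6.1.** *For every $r\ge3$ there is a constant $a_r$ such that the following holds for all $0<\lambda<1$. From any input one can delete cliques of total weight at most*
$$C(r,\lambda)\sum_{|\tau|=r-2}\operatorname{dist}_\lambda(H_\tau)$$
*so that every connected component of every ego-net is an $a_r\lambda^{1/r}$-expander.*

Suppose that $a_r\lambda^{1/r}<1/(r-1)$, and run the framework on the remaining cliques with connected components in Step 2. Nothing more is deleted. Lemma 5.11, with all $\eta_x=0$, shows inductively that every $G_x$ is an expander. The split complex is therefore an exact disjoint union of local spectral expanders.

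We need a mixing bound that tolerates errors.

**Lemma 6.2.** *If $w\ne0$ is within distance $\eta$ of a $\lambda$-expander, where $0\le\lambda\le1$, then for all sets $B,D$,*
$$w(B,D)\le\frac{4\operatorname{vol}B\operatorname{vol}D}{\|w\|}+2\lambda(\operatorname{vol}B+\operatorname{vol}D)+13\eta .$$

*Proof.* Assume $\eta\le\|w\|/2$, since otherwise the claim is trivial. Let $w^*$ be the expander, with degrees $d^*$. By (1),
$$\sum_{x,y}w^*(x,y)f(x)f(y)\le\lambda\,d^*(f^2)+\frac{d^*(f)^2}{\|w^*\|}.\tag{7}$$
Let $b$ and $b'$ be the $w^*$-volumes of $B$ and $D$. By symmetry assume $b\le b'$. If $b>0$, take $f=1_B+(b/b')1_D$. The left side of (7) is at least $2(b/b')w^*(B,D)$, while $d^*(f^2)\le4b$ and $d^*(f)=2b$. So
$$w^*(B,D)\le2\lambda b'+2bb'/\|w^*\|,$$
which also holds if $b=0$. Now use $w(B,D)\le w^*(B,D)+\eta$, $b\le\operatorname{vol}B+\eta$, $b'\le\operatorname{vol}D+\eta$ and $\|w^*\|\ge\|w\|/2$. □

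*Proof of Theorem 6.1.* Let $\delta=2c\,(2(r+1)\lambda)^{1/r}$, where $c=c(r)\ge1$ is the constant in (8) below. Choose $a_r$ so that $a_r\lambda^{1/r}=8\delta$. If $\delta>1/8$ there is nothing to prove. Otherwise $\lambda\le\delta$ and $\lambda\le1/(2r)$, so every $\lambda_j\le2\lambda$.

Run the framework with $\mathrm{Part}_{\lambda_j}$ in every round, and retain only the cliques that survive. For every persona $x$ of size $j\le r-2$, fix a nearest $\lambda_j$-expander $w_x^*$ to the final graph $G_x$, at distance $\eta_x$. By Theorem 5.2, both the deleted weight and $\eta=\sum_x\eta_x$ are at most $C(r,\lambda)\sum_\tau\operatorname{dist}_\lambda(H_\tau)$.

From now on consider only nonempty personas. A persona $y$ of $\sigma$ is *above* a persona $x$ of $\tau$ if $\tau\subseteq\sigma$ and $y\subseteq x$. If also $|\sigma|=|\tau|+1$, then $y$ is a *child* of $x$, and $x$ is a *parent* of $y$. A persona of size $j$ has $j$ parents, and its children have total weight $r-j$ times its own.

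*The process.* We will *kill* some personas. A persona is *dead* if it is above a killed one, possibly itself, and is *alive* otherwise.

Call a persona $y$ of size $r-1$ *bad* if, for some parent $x$, the rows of $y$ in $G_x$ and $w_x^*$ differ by more than $\delta t(y)$ in $\ell_1$. Bad personas have total weight at most $\eta/\delta$. Begin by killing their children, which are single cliques.

For $j\le r-1$, let $\delta_j=\delta(8r^2)^{j-r+1}$. An alive persona $y$ of size $j$ is *overloaded* if its dead children weigh more than $\delta_jt(y)$. While there is an overloaded persona, kill one of smallest size. At the end, delete all cliques belonging to killed personas.

*The deleted weight.* Let $m_j$ be the total weight of killed personas of size $j$, and let $m=\sum_jm_j$. The newly deleted weight is at most $m$, and $m_r\le\eta/\delta$. Each clique lies in $2^r$ personas, so all dead personas together weigh at most $2^rm$.

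For a persona $x$ of size $j-1\le r-2$, let $B_x$ be its set of killed children. Let $D_x$ be the set of its children that were dead just before the last member of $B_x$ was killed, with $D_x=\emptyset$ if $B_x=\emptyset$. At that moment $x$ was alive, because it had an alive child. It was not overloaded, because smaller sizes have priority. Degrees in $G_x$ are proportional to weights, so
$$\operatorname{vol}D_x\le\delta_{j-1}\|G_x\| .$$

Consider a persona $y$ of size $j\le r-1$ just before it is killed, and a dead child $z$ of $y$. Either $z$ was itself killed, or $z$ has a dead parent $y'\ne y$. In the second case $j\ge1$, and $y,y'$ have a common parent $x$ with $y\in B_x$ and $y'\in D_x$. The common children of $y$ and $y'$ weigh $G_x(y,y')$ in total. Summing over $y$ gives
$$\delta_jm_j\le r\,m_{j+1}+\sum_{x\text{ of size }j-1}G_x(B_x,D_x),$$
where the sum is empty for $j=0$.

Each persona $y$ is a node of at most $r$ graphs $G_x$, with degree at most $r\,t(y)$ in each. For $j\ge1$, Lemma 6.2 therefore bounds the sum by
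$$4r^2\delta_{j-1}m_j+8r^22^r\lambda m+13\eta .$$
The first term is $\delta_jm_j/2$. Hence, for a constant $c$ depending only on $r$,
$$m_j\le\frac c\delta\,(m_{j+1}+\lambda m+\eta)\qquad(0\le j\le r-1).\tag{8}$$
Iterating (8), summing over $j$, and using the value of $\delta$,
$$m\le(r+1)\Big(\frac{2c}\delta\Big)^r(m_r+\lambda m+\eta)=\frac m2+\frac{m_r+\eta}{2\lambda}.$$
Thus $m\le(1+1/\delta)\eta/\lambda$, as required.

*The remaining ego-nets.* Each final ego-net $H_\tau$ is a disjoint union of graphs $w'$, one for each persona $x$ of $\tau$, where $w'$ is what remains of $G_x$.

Let $y$ be a non-isolated node of $w'$. Then $y$ is alive, not bad and not overloaded. Its degree in $G_x$ was $t(y)$. So its degree in $w'$ satisfies $d'(y)\ge(1-\delta)t(y)$, and its degree in $w_x^*$ satisfies $d^*(y)\le(1+\delta)t(y)$. Its rows in $w'$ and $w_x^*$ differ by at most $2\delta t(y)$.

Let $f$ be supported on these nodes, with $d^*(f)=0$. By (7) and $2|f(y)f(y')|\le f(y)^2+f(y')^2$,
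$$\sum_{y,y'}w'(y,y')f(y)f(y')\le\big((1+\delta)\lambda+2\delta\big)\sum_yt(y)f(y)^2\le4\delta\,d'(f^2).$$
These functions form a subspace of codimension at most one. By the min-max principle, $w'$ is a $4\delta$-expander. □

The proof works for any first-round partitions, with $\varepsilon_{r-2}$ in place of the sum of distances. In Example 5.3, with $\lambda$ small, no splitting is therefore needed. Deleting an $O(\varepsilon)$ fraction of the triangle weight leaves a vertex-disjoint union of local spectral expanders.

### 6.2 Reconstruction under adversarial noise

Let $r=3$ and fix any $0<\lambda<1$. A *ground truth* consists of triangle weights $t_1,\dots,t_k$ on edge-disjoint subgraphs, called communities. The communities may share nodes arbitrarily. We assume that in each community, every ego-net and the triangle-weighted graph itself are $\lambda$-expanders. Put $t^*=\sum_it_i$. The $t^*$-weight of an edge is the total $t^*$-weight of the triangles containing it.

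**Theorem 6.3.** *Let $t$ be any triangle weights, and let $\Delta=\sum_F|t(F)-t^*(F)|$. Run ego-splitting on $t$ with $\mathrm{Part}_\lambda$ in both phases. There is a partial matching between communities and output clusters such that the edges not placed inside the cluster matched to their community have total $t^*$-weight $O_\lambda(\Delta)$.*

*Proof.* We first show that two cheap partitions nearly agree. Let $\mathcal P,\mathcal Q$ be partitions of a graph $w$ whose costs sum to $b$, attained by $w_{\mathcal P}$ and $w_{\mathcal Q}$. Consider the cells $A\cap B$ with $A\in\mathcal P$ and $B\in\mathcal Q$.

The graph $w_{\mathcal P}$ puts weight at most $\|w_{\mathcal P}-w_{\mathcal Q}\|\le b$ between parts of $\mathcal Q$. By (2), the cells holding at most half the $w_{\mathcal P}$-volume of their part $A$ have total $w_{\mathcal P}$-volume at most $2b/(1-\lambda)$. Their $w$-volume is thus $O_\lambda(b)$. The same holds with $\mathcal P$ and $\mathcal Q$ exchanged. Every other cell holds a strict majority of both its parts. These cells therefore define a partial matching, and they cover all but $O_\lambda(b)$ of the volume.

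Now regard each $H_u$ as a graph on all nodes $v\ne u$. Partition these nodes by the community of $uv$, with singletons for pairs in no community. These true partitions have total cost at most $6\Delta$. By Theorem 4.1, the computed partitions have total cost $O_\lambda(\Delta)$. Apply the observation above at each $u$, and identify matched true and computed personas.

Outside edges of total weight $O_\lambda(\Delta)$, both endpoints receive the same personas in the true and computed persona graphs. The local phase also deletes only $O_\lambda(\Delta)$ triangle weight. After adding isolated nodes, the two persona graphs are therefore within distance $O_\lambda(\Delta)$.

The true persona graph is the disjoint union of the communities. So the true partition, extended by singletons, has cost $O_\lambda(\Delta)$ in $G'$. By Theorem 4.1, so does the computed partition. A second application of the observation gives the matching. □

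## 7 CONCLUSIONS AND FUTURE WORK

Clustered ego-nets force overlapping global clusters in every graph when the local clusters have second eigenvalue below $1/2$, and this fails at $1/2$. Local errors cost only proportionally many global edits, and ego-splitting with a suitable partitioner finds the clusters.

The guarantees measure errors in triangles and say nothing about edges that lie in no triangle. The constants are large, and we have not tested the algorithm on data. A nearly linear-time or distributed version would bring it closer to the scale of [8]. Two mathematical questions also remain. Does Theorem 6.1 hold with eigenvalue $O_r(\lambda)$ in place of $O_r(\lambda^{1/r})$? Can the constant in Theorem 5.2 be made polynomial in $r$ when $\lambda=1/(2r)$?
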